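# Mathematical Programs with Complementarity Constraints: Universal Multipliers, Second-Order Sensitivity, and Sharp Complexity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—For problems with complementarity constraints satisfying the linear independence constraint qualification, sharp limits on second-order analysis in polynomial time are found. Suppose that the second-order sufficient condition holds with a condition number below an explicit constant $\kappa_*\approx1.756$, or that its strong version holds with a condition number below $2\pi/(\pi-2)$. Then a single multiplier makes the Hessian of the ordinary Lagrangian positive definite on a subspace containing the critical cones of all branches. Above either constant, it is NP-hard to distinguish such a point from one that is not a local solution. If the reduced Hessian is positive definite with a condition number at most $\kappa$, then Lagrangian duality gives the second directional derivative of the minimum value function, less an explicit quadratic form, within a dimension-free factor $\rho(\kappa)$. For every rational $\kappa>1$, achieving any smaller factor is NP-hard. The factor is specified by a Gaussian extremal problem and lies between $1+0.18(\kappa-1)$ and $1+0.38(\kappa-1)$. It is obtained from a general theorem on strongly convex quadratic problems with a nonnegative separable term.

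## 1. INTRODUCTION

Near a given point, the feasible set of a mathematical program with complementarity constraints (MPCC) is a union of branches, whose number can be exponential [1, 2]. Much of the theory of these problems is an effort to avoid enumerating the branches. At first order, this effort succeeds under the MPCC linear independence constraint qualification (MPCC-LICQ): all branches share one multiplier, which gives both the optimality condition and the derivative of the minimum value function.

Izmailov [3] examined what happens at second order. He showed that the second-order sufficient condition can be stated with one universal multiplier of the ordinary Lagrangian, although positivity must still be tested on a cone. He also observed that the second directional derivative of the minimum value function is explicitly combinatorial (see also [4]). Later work on sensitivity, such as [5, 6], has mainly weakened the regularity assumptions. Here, we ask how much of the second-order theory can be recovered without enumeration.

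In terms of worst-case guarantees for a given condition number, the answer is that ordinary Lagrange multipliers for the products $G_iH_i$ of the complementary functions do as well as any polynomial-time method, unless P = NP. All results on the MPCC assume the MPCC-LICQ.

- Theorems 2 and 3 give the exact condition numbers up to which the second-order sufficient condition, and its strong version, can be certified in polynomial time.
- Theorem 4 gives the exact approximation threshold for the second directional derivative, less an explicit quadratic form, when the reduced Hessian is positive definite.
- Theorem 1, from which Theorem 4 is derived, allows an arbitrary nonnegative separable term in place of the complementarity constraints.

Exact verification of local optimality is known to be NP-hard even for quadratic programs [7]. Multipliers for complementarity products, chosen by semidefinite programming, were used computationally in [8]. Our positive results use Gaussian rounding, as in [9, 10]. The principle that a semidefinite relaxation is optimal for a whole class of problems is due to Raghavendra [11], who proved it for constraint satisfaction problems under the Unique Games Conjecture. That conjecture is not needed here.

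Our reductions follow the scheme of [12, 13], in which a hard problem is encoded by a subspace and the central limit theorem is then applied. Second-order conditions are homogeneous, so we need an estimate that also covers vectors concentrated on a few blocks. We derive it directly from the PCP theorem.

## 2. SOME RESULTS ON QUADRATIC PROBLEMS WITH A SEPARABLE TERM

We write $Q[w]=\langle Qw,w\rangle$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. A random vector is *simple* if it takes finitely many values. For a random vector $y$, we set $\operatorname{Var}y=\mathsf E|y-\mathsf Ey|^2$ and denote by $\hat y$ a centered Gaussian vector with the same covariance matrix as $y$.

Inputs of algorithms are rational. We say that it is *NP-hard to distinguish* (Y) from (N) if some polynomial-time reduction maps satisfiable Boolean formulas to instances with property (Y) and unsatisfiable ones to instances with property (N).

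### 2.1. A Gap Problem for Subspaces

We use the PCP theorem [14] in the following form. There is $\varepsilon_0>0$ such that, for conjunctive normal forms with three distinct variables in each clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

**Lemma 1.** *For every $\eta>0$, there is an integer $k$ with the following property. Given a finite set $\mathcal C$ and a basis of a subspace $\mathcal A\subset(\mathbb R^k)^{\mathcal C}$, it is NP-hard to distinguish the cases*

(Y) *there is $a\in\mathcal A$ such that every $a_c$, $c\in\mathcal C$, is a standard basis vector of $\mathbb R^k$;*

(N) *$\sum_c|a_c|_\infty^2\le\eta\sum_c|a_c|^2$ for all $a\in\mathcal A$.*

The proof amplifies a gap by tensor products, as is done for codes [15]. The idea of proving a stronger inequality for nonnegative weights, so that it survives products, comes from [16].

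**Proof.** Take a formula from the PCP theorem, and let $\mathcal C_1$ be its set of clauses. Index the coordinates of $a_c\in\mathbb R^7$ by the seven assignments $j$ to the variables of $c$ that satisfy $c$. Let $\mathcal A_1$ consist of the arrays $a$ for which there are numbers $a^0$, $a^{x,0}$, $a^{x,1}$ such that
$$a^{x,0}+a^{x,1}=a^0,\qquad \sum_{j:\,j(x)=t}a_c(j)=a^{x,t}\quad(t=0,1)\tag{2.1}$$
whenever the variable $x$ occurs in $c$. In particular, $\sum_ja_c(j)=a^0$ for every $c$. A satisfying assignment gives an element of $\mathcal A_1$ as in (Y).

Suppose that every assignment violates at least $\varepsilon_0|\mathcal C_1|$ clauses. Take a nonempty finite set $\mathcal B\subset\mathcal A_1$ and put $b_c(j)=\max_{a\in\mathcal B}|a_c(j)|$. We claim that
$$\sum_c|b_c|_\infty^2\le\vartheta\sum_c|b_c|^2,\tag{2.2}$$
where $\vartheta<1$ depends only on $\varepsilon_0$.

Let $b^0=\max_{a\in\mathcal B}|a^0|$ be attained at $\bar a$. Let $j_c$ maximize $b_c(j)$, and put $z_c=\sum_{j\ne j_c}b_c(j)$. Then $|b_c|_\infty\le b^0+z_c$.

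Assign to each variable $x$ a value $t$ with $|\bar a^{x,t}|\ge b^0/2$. If this assignment violates $c$, then it differs from $j_c$ at some variable. The corresponding sum in (2.1) omits $j_c$, so $z_c\ge b^0/2$. Hence, $|\mathcal C_1|(b^0)^2\le(4/\varepsilon_0)\sum_cz_c^2$, and
$$\sum_c|b_c|_\infty^2\le\Big(\frac8{\varepsilon_0}+2\Big)\sum_cz_c^2\le6\Big(\frac8{\varepsilon_0}+2\Big)\sum_c\big(|b_c|^2-|b_c|_\infty^2\big).$$
This proves (2.2).

Now define $\mathcal A_h=\mathcal A_1\otimes\mathcal A_{h-1}$, with $\mathcal C=\mathcal C_1^h$ and $k=7^h$. Property (Y) is preserved by tensor powers. In the unsatisfiable case, we show by induction that $\mathcal A_h$ satisfies (N) with $\eta=\vartheta^h$. For $h=1$, this follows from (2.2).

An element $a(c,j;c',j')$ of $\mathcal A_h$ belongs to $\mathcal A_1$ for fixed $(c',j')$ and to $\mathcal A_{h-1}$ for fixed $(c,j)$. For each $c'$, apply (2.2) to the arrays $a(\cdot\,;c',j')$ with $j'$ varying. Then use the induction hypothesis for each $(c,j)$:
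$$\sum_{c,c'}\max_{j,j'}a(c,j;c',j')^2\le\vartheta\sum_{c,j}\sum_{c'}\max_{j'}a(c,j;c',j')^2\le\vartheta^h|a|^2.$$
It remains to fix $h$ with $\vartheta^h\le\eta$. For fixed $h$, a basis of $\mathcal A_h$ is computable in polynomial time. ∎

Both reductions below use the following construction. Fix centered simple random vectors $\zeta_1,\dots,\zeta_m$ in $\mathbb R^l$ with rational values and probabilities, such that $V=\sum_i\mathsf E|\zeta_i|^2>0$. Regard them as functions on a finite set $\Lambda$ with the uniform measure. For $b\in\mathbb R^k$, define random vectors on $\Lambda^k$ by
$$\zeta_i^b(\lambda)=\sum_{j=1}^kb_j\zeta_i(\lambda_j).$$
For an array $a$, let $Fa$ be the vector with blocks $\zeta_i^{a_c}(\lambda)\in\mathbb R^l$, indexed by the triples $(c,i,\lambda)$. Then
$$|Fa|^2=|\Lambda|^kV\sum_c|a_c|^2.\tag{2.3}$$
Let $P$ be the orthogonal projector onto $F\mathcal A$. For fixed $\zeta_i$ and $k$, it is a rational matrix computable in polynomial time.

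Consider a sequence of vectors $b$, of arbitrary dimensions, along which $|b|_\infty\to0$ and $|b|\to\theta$. By the Lindeberg theorem, $\zeta_i^b\to\theta\hat\zeta_i$ in distribution. Therefore,
$$\liminf\mathsf E\varphi(\zeta_i^b)\ge\mathsf E\varphi(\theta\hat\zeta_i)\quad\text{for every continuous }\varphi\ge0.\tag{2.4}$$

### 2.2. The Moment Bound and Its Optimality

Fix $\kappa>1$ and a function $\psi:\mathbb R^l\to[0,+\infty]$ that is finite at some point. For a symmetric matrix $Q$ with $I\preceq Q\preceq\kappa I$ and a vector $p$, consider
$$\operatorname{val}(Q,p)=\inf\Big\{Q[w-p]+\sum_{i=1}^m\psi(w_i)\ \Big|\ w=(w_1,\dots,w_m)\in(\mathbb R^l)^m\Big\}.\tag{2.5}$$
The number $m$ is arbitrary. The *moment bound* is
$$\operatorname{rel}(Q,p)=\inf\Big\{Q[\bar w-p]+\operatorname{tr}(QX)+\sum_i\mathsf E\psi(w_i)\Big\}.\tag{2.6}$$
The infimum is over vectors $\bar w$, matrices $X\succeq0$, and simple random vectors $w_i$ with mean $\bar w_i$ and covariance matrix equal to the $i$th diagonal block of $X$. No joint distribution of the $w_i$ is required.

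Put $\kappa'=\kappa/(\kappa-1)$ and
$$e(y)=\inf_{w\in\mathbb R^l}\{\psi(w)+\kappa|y-w|^2\}.$$
This function is nonnegative and has at most quadratic growth. It is continuous, because $e-\kappa|\cdot|^2$ is finite and concave.

A *test system* consists of finitely many simple random vectors $y_i$ in $\mathbb R^l$ and a number $T\ge\kappa'\sum_i\operatorname{Var}y_i$. For such a system, set
$$\Phi=T+\sum_i\mathsf Ee(y_i),\qquad\hat\Phi(\theta)=\theta^2T+\sum_i\mathsf Ee(\mathsf Ey_i+\theta\hat y_i).$$
Let $\rho_\psi(\kappa)$ be the least number $\rho\ge1$ such that
$$\inf_{\theta\ge0}\hat\Phi(\theta)\le\rho\,\Phi\quad\text{for every test system.}\tag{2.7}$$
Since $1/\kappa+1/\kappa'=1$, we have $|\bar y-w|^2\le\kappa'|\bar y-y|^2+\kappa|y-w|^2$. Hence, $e(\bar y)\le\kappa(\kappa'|\bar y-y|^2+e(y))$. This gives $\hat\Phi(0)\le\kappa\Phi$, so $\rho_\psi(\kappa)\le\kappa$.

**Theorem 1.** (a) *If $I\preceq Q\preceq\kappa I$, then, for every $p$,*
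$$\operatorname{rel}(Q,p)\le\operatorname{val}(Q,p)\le\rho_\psi(\kappa)\operatorname{rel}(Q,p).$$

(b) *Let $\kappa$ be rational, and let $1\le\rho<\rho_\psi(\kappa)$. Given $Q$ with $I\preceq Q\preceq\kappa I$, a vector $p$, and $\tau>0$, it is NP-hard to distinguish $\operatorname{val}(Q,p)\le\tau$ from $\operatorname{val}(Q,p)>\rho\tau$.*

**Proof.** (a) Constant vectors $w_i$ with $X=0$ give the first inequality. To prove the second, put $R=I-Q/\kappa\succeq0$. Expanding both sides shows that
$$(QR)[z]+\kappa|z'-Rz|^2=Q[z']+\kappa R[z-z']\tag{2.8}$$
for all $z$ and $z'$. Setting $z'=w-p$, adding $\sum_i\psi(w_i)$, and minimizing over $z$ and $w$, we obtain
$$\operatorname{val}(Q,p)=\inf_z\Big\{(QR)[z]+\sum_ie\big(p_i+(Rz)_i\big)\Big\}.\tag{2.9}$$

Take $\bar w$, $X$, and $w_i$ admissible in (2.6). Let $g$ be a centered Gaussian vector with covariance matrix $X$. Put
$$\bar z=\bar w-p,\qquad\bar y=p+R\bar z,\qquad T=\mathsf E(QR)[g].$$
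Write $(Rg)_i=B_ig_i+h_i$, where $B_i$ is a matrix and $h_i$ is independent of $g_i$. Choose a centered simple vector $h_i'$ that is independent of $w_i$ and has the covariance matrix of $h_i$. Define
$$y_i=\bar y_i+B_i(w_i-\bar w_i)+h_i'.$$
The pairs $(w_i,y_i)$ and $(\bar w_i+g_i,\ \bar y_i+(Rg)_i)$ have the same first and second moments.

The matrices $Q$ and $R$ commute, and $Q\succeq I\succeq\kappa'R$. Thus, $QR\succeq\kappa'R^2$, and $T$ and the $y_i$ form a test system. By (2.8) with $z=z'=\bar z+g$, the expression in (2.6) equals
$$(QR)[\bar z]+T+\sum_i\mathsf E\big(\psi(w_i)+\kappa|w_i-y_i|^2\big)\ \ge\ (QR)[\bar z]+\Phi.$$
On the other hand, substitute $z=\bar z+\theta g$ into (2.9) and take expectations. This gives
$$\operatorname{val}(Q,p)\le(QR)[\bar z]+\hat\Phi(\theta)\quad\text{for all }\theta\ge0.$$
Since $(QR)[\bar z]\ge0$, assertion (a) follows from (2.7).

(b) Choose a test system with $\hat\Phi_*:=\inf_\theta\hat\Phi(\theta)>\rho\Phi$. Then $V=\sum_i\operatorname{Var}y_i>0$, since otherwise $\hat\Phi(0)\le\Phi$. Hence, $T>0$, and the infimum can be restricted to $\theta^2\le\hat\Phi(0)/T$. It follows that $\hat\Phi_*$, like $\Phi$, depends continuously on $T$ and on the values and probabilities of the $y_i$. After increasing $T$ slightly, we may assume that all these data are rational.

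Apply the construction of Subsection 2.1 to $\zeta_i=y_i-\mathsf Ey_i$ and to a subspace from Lemma 1, with $\eta$ to be chosen below. Define
$$p_{(c,i,\lambda)}=\mathsf Ey_i,\qquad Q=qP+\kappa(I-P),\qquad\frac1q=\frac VT+\frac1\kappa.$$
Then $1\le q<\kappa$, and
$$Q[z]=\min_{a\in\mathcal A}\Big\{\frac TV|Fa|^2+\kappa|z-Fa|^2\Big\}.$$
Together with (2.3), this gives
$$\operatorname{val}(Q,p)=|\Lambda|^k\inf_{a\in\mathcal A}\sum_c\Psi(a_c),\qquad\Psi(b)=T|b|^2+\sum_i\mathsf Ee(\mathsf Ey_i+\zeta_i^b).$$
Put $\tau=|\Lambda|^k|\mathcal C|\Phi$. We have $\Psi(b)=\Phi$ for every standard basis vector $b$. Thus, $\operatorname{val}(Q,p)\le\tau$ in case (Y).

Fix $\varepsilon>0$ with $\hat\Phi_*-2\varepsilon>\rho\Phi$. There is $\eta_0>0$, independent of $k$, such that $|b|_\infty\le\eta_0$ implies $\Psi(b)\ge\hat\Phi_*-\varepsilon$. Indeed, along a sequence of counterexamples with $|b|_\infty\to0$, the norms $|b|$ would be bounded, and a subsequence would contradict (2.4). Since $\Psi\ge0$, we conclude that
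$$\Psi(b)\ge\hat\Phi_*-\varepsilon-\hat\Phi_*\eta_0^{-2}|b|_\infty^2\quad\text{for all }b.\tag{2.10}$$

Choose $\eta\le\varepsilon T\eta_0^2/\hat\Phi_*^2$, and consider $a\in\mathcal A$ in case (N). If the average of $T|a_c|^2$ over $c$ is at least $\hat\Phi_*$, then so is the average of $\Psi(a_c)$. Otherwise, the average of $|a_c|_\infty^2$ is at most $\eta\hat\Phi_*/T$. By (2.10), the average of $\Psi(a_c)$ is then at least $\hat\Phi_*-2\varepsilon$. Hence, $\operatorname{val}(Q,p)>\rho\tau$. ∎

Thus, whenever the moment bound is computable in polynomial time, it is NP-hard to improve on its worst-case guarantee, for each rational $\kappa$ separately. For example, if $\psi$ is the indicator function of $\{-1,1\}$, then (2.6) is the usual semidefinite relaxation of binary least squares. In Section 5, we take $\psi$ to be the indicator function of the complementarity set.

## 3. THE REDUCED HESSIAN OF A PROBLEM WITH COMPLEMENTARITY CONSTRAINTS

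Consider the MPCC
$$f(\sigma,x)\to\min,\qquad G(\sigma,x)\ge0,\quad H(\sigma,x)\ge0,\quad G_i(\sigma,x)H_i(\sigma,x)=0\ \ \forall i,\tag{3.1}$$
with smooth data, $x\in\mathbb R^n$, and a finite-dimensional parameter $\sigma$. Let $\bar x$ be feasible for $\sigma=0$. All derivatives are taken at $(0,\bar x)$. A function $G_i$ or $H_i$ is *active* if it vanishes there, and $I_0$ is the set of indices for which both are active.

We assume the MPCC-LICQ: the gradients with respect to $x$ of the active functions are linearly independent. We also assume that $\bar x$ is *strongly stationary*, as every local solution then is [2, 3]. This means that there are multipliers $\lambda_G,\lambda_H$, zero for inactive functions and nonnegative on $I_0$, for which
$$\mathcal L=f-\langle\lambda_G,G\rangle-\langle\lambda_H,H\rangle$$
satisfies $\mathcal L_x=0$. These multipliers are unique.

Call an active function *weak* if its index is in $I_0$ and its multiplier is zero. Let $E$ be the subspace of pairs $(d,\xi)$ annihilated by the derivatives of all the other active functions. Put $C^+=\{\xi\mid(0,\xi)\in E\}$. Let $W(d,\xi)$ be the vector of derivatives of the weak functions in the direction $(d,\xi)$. We assume that weak functions are present, since otherwise no combinatorial problem arises.

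The coordinates of $w=W(d,\xi)$ consist of pairs $w_i=(u_i,v_i)$, for which both $G_i$ and $H_i$ are weak, and of single coordinates. Set
$$\Omega=\{(u,v)\mid u\ge0,\ v\ge0,\ uv=0\},\qquad\Omega^+=\{(u,v)\mid uv=0\}.$$
Let $K$ be the product of a copy of $\Omega$ for each pair and a copy of $\mathbb R_+$ for each single coordinate. Define $K^+$ in the same way from $\Omega^+$ and $\mathbb R$.

The second-order sufficient condition of [3, Section 6] (MPCC-SOSC) requires that
$$\mathcal L_{xx}[\xi]>0\quad\text{for all }\xi\in C^+\setminus\{0\}\text{ with }W(0,\xi)\in K.$$
The set in this condition is the union of the critical cones of the branches, without the origin. The strong condition (MPCC-SSOSC) is obtained by replacing $K$ with $K^+$.

Both conditions imply that $\mathcal L_{xx}$ is positive definite on $\{\xi\in C^+\mid W(0,\xi)=0\}$. This can be checked by linear algebra, and we assume it from now on. By the MPCC-LICQ, $W(0,\cdot)$ maps $C^+$ onto the whole space. The *reduced Hessian* is the symmetric matrix $Q$ defined by
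$$Q[w]=\min\{\mathcal L_{xx}[\xi]\mid\xi\in C^+,\ W(0,\xi)=w\}.$$
Let $\beta$ be its largest eigenvalue, and put
$$\alpha=\min\{Q[w]\mid w\in K,\ |w|=1\},\qquad\alpha^+=\min\{Q[w]\mid w\in K^+,\ |w|=1\}.$$
The MPCC-SOSC is equivalent to $\alpha>0$, and we then call $\beta/\alpha$ its *condition number*. The MPCC-SSOSC is equivalent to $\alpha^+>0$, with condition number $\beta/\alpha^+$. These numbers depend on the scaling of the constraints, which may be chosen in advance. Neither condition requires $Q$ to be positive semidefinite.

The ordinary Lagrangian of (3.1) is
$$L=f-\langle\mu_G,G\rangle-\langle\mu_H,H\rangle+\sum_i\nu_iG_iH_i.$$
Take $\nu_i$ arbitrary for $i\in I_0$ and sufficiently large for $i\notin I_0$. Set
$$(\mu_G)_i=(\lambda_G)_i+\nu_iH_i(0,\bar x),\qquad(\mu_H)_i=(\lambda_H)_i+\nu_iG_i(0,\bar x).$$
This is a Karush–Kuhn–Tucker multiplier. Direct differentiation gives (cf. [3, Proposition 1])
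$$L_{xx}[\xi]=\mathcal L_{xx}[\xi]+N_\nu[W(0,\xi)]\quad\forall\xi\in C^+,\qquad N_\nu[w]=2\sum_{\text{pairs}}\nu_iu_iv_i.$$
We call the multiplier *strongly universal* if $L_{xx}$ is positive definite on $C^+$, that is, if $Q+N_\nu\succ0$. It then certifies the MPCC-SSOSC on all branches by a single test of positive definiteness. Such a multiplier exists if and only if
$$\alpha^*:=\max_\nu\lambda_{\min}(Q+N_\nu)>0.$$
Since $N_\nu[\cdot]$ vanishes on $K^+$, we have $\alpha^*\le\alpha^+\le\alpha\le\beta$.

**Remark 1.** A single coordinate $u$ can be turned into a pair $(u,v)$ by appending a coordinate $v$ and adding $\beta v^2$ to $Q[w]$. The extreme eigenvalues of $Q$ and the numbers $\alpha$, $\alpha^+$, and $\alpha^*$ do not change. For $\alpha^*$, one inequality follows by restricting to $v=0$, and the other by taking the new multiplier to be zero. In the proofs, we therefore assume that $K=\Omega^m$ and $K^+=(\Omega^+)^m$.

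**Example 1.** For a symmetric matrix $Q$ of order $2m$ and $p\in(\mathbb R^2)^m$, consider the problem
$$\tfrac12Q[x]\to\min,\qquad x+\sigma p\in\Omega^m,\tag{3.2}$$
with a scalar parameter $\sigma$. At $\bar x=0$, the MPCC-LICQ holds, all multipliers $\lambda_G,\lambda_H$ vanish, and the reduced Hessian is $Q$. If $\alpha<0$, then $\bar x$ is not a local solution for $\sigma=0$. All our hardness results are proved for these problems.

## 4. SECOND-ORDER SUFFICIENT CONDITIONS AND UNIVERSAL MULTIPLIERS

Define the constants
$$\delta=\min_{0\le\phi\le\pi}\frac{\pi+\phi+\sin\phi}{2\pi(1+\sin\phi)}\approx0.4305,\qquad\delta^+=\frac12+\frac1\pi,$$
$$\kappa_*=\frac1{1-\delta}\approx1.756,\qquad\kappa_*^+=\frac1{1-\delta^+}=\frac{2\pi}{\pi-2}\approx5.504.$$

For $y=(u,v)$, we use the rotated coordinates $s=(u+v)/\sqrt2$ and $r=(u-v)/\sqrt2$. Put
$$M(y)=\max\{u,v,0\}=\frac{(s+|r|)_+}{\sqrt2},\qquad M^+(y)=\max\{|u|,|v|\}=\frac{|s|+|r|}{\sqrt2}.$$
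Then $\operatorname{dist}(y,\Omega)^2=|y|^2-M(y)^2$. For $y\in(\mathbb R^2)^m$,
$$\max\{\langle y,w\rangle\mid w\in\Omega^m,\ |w|\le1\}=\Big(\sum_iM(y_i)^2\Big)^{1/2}.\tag{4.1}$$
The same formulas hold for $\Omega^+$ and $M^+$. For a scalar random variable $s$, we write $\|s\|=(\mathsf Es^2)^{1/2}$.

**Lemma 2.** *Every centered Gaussian vector $y$ in $\mathbb R^2$ satisfies*
$$\mathsf EM(y)^2\ge\frac\delta2(\|s\|+\|r\|)^2,\qquad\mathsf EM^+(y)^2\ge\frac{\delta^+}2(\|s\|+\|r\|)^2.$$
*Each inequality becomes an equality for some nonzero $y$ with independent $s$ and $r$.*

**Proof.** By continuity, it suffices to prove the inequalities for nondegenerate $y$. Fix $\|s\|$ and $\|r\|$, and vary $t=\mathsf E(sr)$. Both left-hand sides are even in $t$.

The Gaussian density $\varphi$ satisfies $\partial_t\varphi=\partial_s\partial_r\varphi$ (see [17]). Integrating by parts and using the symmetry $y\mapsto-y$, we obtain
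$$\frac d{dt}\mathsf EM(y)^2=\mathsf E\big(\mathbf 1_{\{s+|r|>0\}}\operatorname{sign}r\big)=\mathsf P(0<r<s)-\mathsf P(0<-r<s),$$
$$\frac d{dt}\mathsf EM^+(y)^2=\mathsf E\operatorname{sign}(sr).$$
For $t\ge0$, both derivatives are nonnegative, because $\varphi(s,r)\ge\varphi(s,-r)$ when $sr>0$. Hence, the minima are attained at $t=0$.

In that case, $u$ and $v$ have equal variances, which we normalize to one. Write their correlation as $\cos\phi$. Then $\|s\|\|r\|=\sin\phi$ and $(\|s\|+\|r\|)^2/2=1+\sin\phi$. We can represent $u=\varrho\cos z$ and $v=\varrho\cos(z-\phi)$, where $z$ is uniform on the circle, $\varrho\ge0$ is independent of $z$, and $\mathsf E\varrho^2=2$. Therefore,
$$\mathsf EM(y)^2=\frac2\pi\int_{-\pi/2}^{\phi/2}\cos^2z\,dz=\frac{\pi+\phi+\sin\phi}{2\pi}.$$
Also,
$$\mathsf EM^+(y)^2=1+\frac2\pi\sin\phi\ge\delta^+(1+\sin\phi),$$
with equality at $\phi=\pi/2$. Both assertions follow. ∎

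**Theorem 2.** *Under the assumptions of Section 3,*
$$\beta-\alpha\ge\delta(\beta-\alpha^*),\qquad\beta-\alpha^+\ge\delta^+(\beta-\alpha^*).\tag{4.2}$$
*In particular, a strongly universal multiplier exists if the MPCC-SOSC holds with a condition number less than $\kappa_*$, or if the MPCC-SSOSC holds with a condition number less than $\kappa_*^+$.*

**Proof.** By the minimax theorem,
$$\alpha^*=\min\{\operatorname{tr}(QX)\mid X\succeq0,\ \operatorname{tr}X=1,\ X_{u_iv_i}=0\ \ \forall i\}.\tag{4.3}$$
Let $g$ be a centered Gaussian vector whose covariance matrix solves (4.3). Put $A=\beta I-Q\succeq0$ and $y=Ag$, and let $s_i,r_i$ be the rotated coordinates of $y_i$.

Set $t_i=(\mathsf E|g_i|^2)^{1/2}$, so that $\sum_it_i^2=1$. Since $2uv=s^2-r^2$, both rotated coordinates of $g_i$ have second moment $t_i^2/2$. By the Cauchy–Schwarz inequality,
$$\beta-\alpha^*=\mathsf E\langle y,g\rangle\le\sum_i\frac{t_i}{\sqrt2}(\|s_i\|+\|r_i\|)\le\Big(\frac12\sum_i(\|s_i\|+\|r_i\|)^2\Big)^{1/2}.$$
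For $w\in K$ with $|w|\le1$, we have $\langle y,w\rangle^2\le A[w]A[g]\le(\beta-\alpha)A[g]$. Now (4.1) and Lemma 2 give
$$(\beta-\alpha)(\beta-\alpha^*)\ge\sum_i\mathsf EM(y_i)^2\ge\delta(\beta-\alpha^*)^2.$$
This proves the first inequality in (4.2), the case $\alpha^*=\beta$ being trivial. The second is proved in the same way with $K^+$ and $M^+$.

Finally, (4.2) can be written as $\delta\alpha^*\ge\alpha-\beta/\kappa_*$ and $\delta^+\alpha^*\ge\alpha^+-\beta/\kappa_*^+$, which gives the last assertion. ∎

Finding $\nu$ is a positive definite completion problem: the entries $Q_{u_iv_i}$ are free, and the MPCC-SSOSC says that all fully specified principal submatrices are positive definite. For $m\ge2$, the pattern is not chordal, so a completion need not exist [18]. The next example shows that neither constant in Theorem 2 can be increased.

**Example 2.** Let $s_0,r_0$ be the standard deviations in the case of equality in the first inequality of Lemma 2. In rotated coordinates, put $B=\operatorname{diag}(s_0,r_0)$. Let $U_i$ be the rotation by $2\pi i/m$, where $i=1,\dots,m$ and $m\ge3$. Define
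$$Q[w]=|w|^2-\frac4{m(s_0+r_0)^2}\Big|\sum_iU_i^{\mathrm T}Bw_i\Big|^2.$$
Then $\beta=1$. By (4.1),
$$1-\alpha=\frac4{m(s_0+r_0)^2}\max_{|z|=1}\sum_iM(BU_iz)^2.$$
These Riemann sums converge uniformly in $z$, so $1-\alpha\to\delta$ and $\beta/\alpha\to\kappa_*$ as $m\to\infty$.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^2$, and put $w_i=U_i\gamma$. Since $\sum_iU_i^{\mathrm T}BU_i=\frac m2(s_0+r_0)I$, we have $Q[w]=0$. Moreover, $\mathsf EN_\nu[w]=0$ for every $\nu$. Thus, problem (3.2) has no strongly universal multiplier. If $s_0=r_0$ is used instead, the same argument gives $\beta/\alpha^+\to\kappa_*^+$.

Above these constants, no other efficient test can take the place of the multiplier, unless P = NP.

**Theorem 3.** *Fix $\kappa>1$. For problems (3.2) with $\sigma=0$ and $\bar x=0$, consider the cases*

(Y) *$\alpha<0$, so that $\bar x$ is not a local solution;*

(N) *the MPCC-SOSC holds with a condition number at most $\kappa$.*

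*They can be distinguished in polynomial time if $\kappa<\kappa_*$, and it is NP-hard to distinguish them if $\kappa>\kappa_*$. The same is true with the MPCC-SSOSC in* (N) *and $\kappa_*^+$ in place of $\kappa_*$.*

**Proof.** Let $(\tilde M,\tilde\delta,\tilde\alpha,\tilde K)$ stand for $(M,\delta,\alpha,K)$ or $(M^+,\delta^+,\alpha^+,K^+)$, respectively.

Suppose that $\kappa<1/(1-\tilde\delta)$. In case (Y), $\alpha^*<0$. In case (N), Theorem 2 bounds $\alpha^*$ from below by a fixed positive multiple of $\beta\ge Q_{11}>0$. The maximization defining $\alpha^*$ is concave and can be restricted to $|\nu|_\infty\le2\|Q\|$. The ellipsoid method [19] therefore separates the two cases in polynomial time.

Now suppose that $1-1/\kappa>\tilde\delta$. Let $s_0,r_0$ be the standard deviations in the corresponding case of equality in Lemma 2. For $0<t<1$, let $\zeta$ have rotated coordinates $(s_0,\pm r_0)$ with probability $t/2$ each, and $(-ts_0/(1-t),0)$ with probability $1-t$. This vector is centered, and its covariance matrix in these coordinates is $t\operatorname{diag}(s_0^2/(1-t),r_0^2)$. Hence, as $t\to0$,
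$$\mathsf EM(\zeta)^2\ge\frac t2(s_0+r_0)^2,\qquad\mathsf E\tilde M(\hat\zeta)^2=\big(\tilde\delta+o(1)\big)\frac t2(s_0+r_0)^2.$$
Take $t$ small, and approximate $\zeta$ by a centered vector with rational values and probabilities. We can then choose a rational $\tau>0$ and $\varepsilon>0$ such that
$$\tau<\mathsf EM(\zeta)^2,\qquad\mathsf E\tilde M(\hat\zeta)^2+2\varepsilon\le(1-1/\kappa)\tau.\tag{4.4}$$

Apply the construction of Subsection 2.1 to the single vector $\zeta$, and put $Q=I-(V/\tau)P$. Then $\beta\le1$. The norm $|Pw|$ is the maximum of $\langle z,w\rangle$ over $z\in F\mathcal A$ with $|z|\le1$. Thus, (2.3) and (4.1) give
$$1-\tilde\alpha=\frac V\tau\max_{w\in\tilde K,\,|w|=1}P[w]=\frac1\tau\max_{a\in\mathcal A,\,|a|\le1}\sum_c\mathsf E\tilde M(\zeta^{a_c})^2.\tag{4.5}$$
This formula is valid for both cones. In case (Y) of Lemma 1, its version for $K$ and (4.4) give $\alpha<0$.

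For $|b|=1$, we have $\mathsf E|\zeta^b|^2=V=\mathsf E|\hat\zeta|^2$. Apply (2.4) to $\varphi=|\cdot|^2-\tilde M^2$. It gives $\eta_0>0$, independent of $k$, such that $\mathsf E\tilde M(\zeta^b)^2\le\mathsf E\tilde M(\hat\zeta)^2+\varepsilon$ whenever $|b|=1$ and $|b|_\infty\le\eta_0$. By homogeneity and the bound $\tilde M\le|\cdot|$,
$$\mathsf E\tilde M(\zeta^b)^2\le\big(\mathsf E\tilde M(\hat\zeta)^2+\varepsilon\big)|b|^2+V\eta_0^{-2}|b|_\infty^2\quad\text{for all }b.$$
Use Lemma 1 with $\eta\le\varepsilon\eta_0^2/V$. In its case (N), relations (4.4) and (4.5) yield $\tilde\alpha\ge1/\kappa$. Hence, $\beta/\tilde\alpha\le\kappa$. ∎

The reduction maps unsatisfiable formulas to local solutions. Consequently, unless NP = coNP, no sufficient optimality condition based on polynomially checkable certificates of polynomial size can cover all problems in case (N) above the threshold. By contrast, for an ordinary mathematical program with linearly independent active gradients, the strong second-order condition is checked by linear algebra at any condition number.

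## 5. SECOND-ORDER SENSITIVITY ANALYSIS

Let $\omega(\sigma)$ be the minimum value of (3.1) restricted to a small closed ball centered at $\bar x$. We use the following result from [3, Section 8] (see also [4]). Under the MPCC-LICQ and the MPCC-SOSC, for every direction $d$ and $t\ge0$,
$$\omega(td)=\omega(0)+t\langle\mathcal L_\sigma,d\rangle+\frac{t^2}2\,\omega''(d)+o(t^2),$$
$$\omega''(d)=\min\{\mathcal L''[(d,\xi)]\mid(d,\xi)\in E,\ W(d,\xi)\in K\}.\tag{5.1}$$
Here, $\mathcal L''$ is the Hessian with respect to $(\sigma,x)$. In [3], the feasible set of (5.1) is written as the union of the solution sets of the linearized problems on the branches. The two descriptions agree by complementary slackness.

Suppose that $\bar Q=Q+N_{\bar\nu}\succ0$ for some $\bar\nu$. This holds with $\bar\nu=0$ if $Q\succ0$, and with a suitable $\bar\nu$ under either bound on the condition number in Theorem 2. It implies the MPCC-SOSC.

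Adding $N_{\bar\nu}[W(d,\xi)]$ to the objective function in (5.1) does not change its values on the feasible set. Minimize the sum over $\xi$ subject to $(d,\xi)\in E$ and $W(d,\xi)=w$, and complete the square in $w$. We obtain
$$\omega''(d)=q(d)+\min_{w\in K}\bar Q[w-p(d)],\tag{5.2}$$
where the quadratic form $q$ and the linear mapping $p$ are found by linear algebra. All the combinatorial content lies in the last term. Its ordinary Lagrangian dual bound is
$$\operatorname{dual}(\bar Q,p)=\sup_{\mu\ge0,\ \nu}\ \inf_w\big\{\bar Q[w-p]-\langle\mu,w\rangle+N_\nu[w]\big\}.$$

Let $\rho(\kappa)$ be the constant defined by (2.7) when $\psi$ is zero on $\Omega$ and $+\infty$ elsewhere. In this case, $e=\kappa\operatorname{dist}(\cdot,\Omega)^2$. To *approximate* a number $z\ge0$ *within a factor* $\rho$ means to return a number in $[z/\rho,z]$.

**Theorem 4.** *Let $\kappa>1$.*

(a) *Under the assumptions of Section 3, let $\bar Q=Q+N_{\bar\nu}$ be positive definite, with the ratio of its extreme eigenvalues at most $\kappa$. Then, for every $d$,*
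$$\operatorname{dual}(\bar Q,p(d))\le\omega''(d)-q(d)\le\rho(\kappa)\operatorname{dual}(\bar Q,p(d)).$$
*Given $\bar Q$ and $p(d)$, the number $\omega''(d)-q(d)$ can be approximated in polynomial time within any fixed factor greater than $\rho(\kappa)$.*

(b) *If $\kappa$ is rational, then approximation within any fixed factor in $[1,\rho(\kappa))$ is NP-hard. This is already true for problems (3.2) with $I\preceq Q\preceq\kappa I$, $\bar\nu=0$, and $d=1$, for which $q=0$.*

**Proof.** Normalize the smallest eigenvalue of $\bar Q$ to one. Apply the construction of Remark 1 to $\bar Q$, extending $p$ by zeros. This changes neither the minimum in (5.2) nor its dual bound. Thus, we may assume that $K=\Omega^m$, and this minimum is $\operatorname{val}(\bar Q,p)$.

Consider the semidefinite program
$$\operatorname{tr}(\bar QZ)-2\langle\bar Qp,\bar w\rangle+\bar Q[p]\to\min,\qquad\begin{pmatrix}1&\bar w^{\mathrm T}\\\bar w&Z\end{pmatrix}\succeq0,\quad\bar w\ge0,\quad Z_{u_iv_i}=0\ \ \forall i.\tag{5.3}$$
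Its conic dual is the problem defining $\operatorname{dual}(\bar Q,p)$. The point with $\bar w=(1,\dots,1)$ and $Z$ a large multiple of $I$ is strictly feasible. Hence, the two optimal values coincide.

We show that this common value is $\operatorname{rel}(\bar Q,p)$. Every admissible system in (2.6) with a finite objective value gives a feasible point of (5.3) with the same value, namely $Z=X+\bar w\bar w^{\mathrm T}$.

Conversely, by convexity, the infimum in (5.3) is unchanged if we require $\bar w>0$. For such a point and a given pair, write $\bar w_i=(\bar u,\bar v)$, $A=Z_{u_iu_i}>0$, and $B=Z_{v_iv_i}>0$. A Schur complement in (5.3) gives $\bar u^2/A+\bar v^2/B\le1$. Let $w_i$ take the values
$$(A/\bar u,0),\qquad(0,B/\bar v),\qquad(0,0)$$
with probabilities $\bar u^2/A$, $\bar v^2/B$, and the remainder. This vector lies in $\Omega$ and has the required moments. Thus, $\operatorname{dual}=\operatorname{rel}$, and the inequalities in (a) follow from Theorem 1(a).

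The objective function in (5.3) is at least $\operatorname{tr}(Z-\bar w\bar w^{\mathrm T})+|\bar w-p|^2$, and the optimal value is at most $\kappa|p|^2$. The problem can therefore be restricted to an explicit ball containing a strictly feasible point in its interior. The ellipsoid method [19] solves it in time polynomial in the input length and the number of required digits. If $p\in K$, the value is zero. Otherwise, it is at least $\operatorname{dist}(p,K)^2/\kappa$, and $\operatorname{dist}(p,K)^2$ is a positive rational number of polynomial length. Hence, any fixed relative accuracy is attainable in polynomial time. This proves (a).

For (3.2), we have $\omega(\sigma)=\frac12\sigma^2\operatorname{val}(Q,p)$ for small $\sigma\ge0$. Thus, (b) follows from Theorem 1(b). ∎

If $q(d)\ge0$, then $q(d)+\operatorname{dual}(\bar Q,p(d))$ approximates $\omega''(d)$ itself within the factor $\rho(\kappa)$. We now show that this factor grows linearly and find its exact slope at $\kappa=1$.

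**Theorem 5.** *For every $\kappa>1$,*
$$1+\frac{\pi-2}{2\pi}(\kappa-1)\le\rho(\kappa)\le1+\frac\pi{2\pi+2}(\kappa-1).$$
*As $\kappa\to1$, the lower bound is exact up to $O((\kappa-1)^2)$.*

**Proof.** Put $\varepsilon=\kappa-1$, $\chi=\sqrt{2/\pi}$, and $D=\operatorname{dist}(\cdot,\Omega)^2$. Let $\gamma$ be a standard Gaussian variable, so that $\mathsf E|\gamma|=\chi$.

For the lower bound, take one vector $y$ with $s=1$ and $r=\pm h$, the signs being equally likely. Set $h=\varepsilon/(2+\varepsilon)$ and $T=\kappa'h^2$. On the line $s=1$, we have $D=(1-|r|)^2/2$. Therefore,
$$\frac\Phi{\kappa'}=\frac\varepsilon{2+\varepsilon},\qquad\inf_\theta\frac{\hat\Phi(\theta)}{\kappa'}=\min_{z\ge0}\Big\{z^2+\frac\varepsilon2(1-2\chi z+z^2)\Big\}=\frac\varepsilon2-\frac{\chi^2\varepsilon^2}{2(2+\varepsilon)}.$$
The ratio of these numbers is $1+(1-\chi^2)\varepsilon/2$, as required.

For the upper bounds, fix $0<\theta\le\chi$. We first show that
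$$\sqrt{1+z^2}-\mathsf E|z+\theta\gamma|\le1-\chi\theta\quad\forall z\in\mathbb R.\tag{5.4}$$
The left-hand side is even, and equality holds at zero. For $z\ge0$, its derivative is at most $-h(z)$, where now
$$h(z)=\mathsf P(|\gamma|\le z/\chi)-\frac z{\sqrt{1+z^2}},\qquad h'(z)=\exp(-\pi z^2/4)-(1+z^2)^{-3/2}.$$
The sign of $h'$ is that of $\frac32\log(1+z^2)-\pi z^2/4$. This is a concave function of $z^2$ that is first positive and then negative. Since $h(0)=h(+\infty)=0$, we have $h\ge0$, which proves (5.4).

Next, let $y$ be a simple random vector whose mean has rotated coordinates $(\bar s,\bar r)$. Put $y'=\mathsf Ey+\theta\hat y$, and let $r'$ be its second rotated coordinate. We claim that
$$\mathsf ED(y')\le\theta^2\operatorname{Var}y+\Big(\sqrt{\mathsf ED(y)}+(1-\chi\theta)\sqrt{\tfrac12\operatorname{Var}y}\Big)^2.\tag{5.5}$$
Let $\Delta(s,t)$ be the distance from $(s,t)$ to the ray $\{s=t\ge0\}$. This function is convex, and
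$$\Delta(s,t)^2=s^2+t^2-\tfrac12(s+t)_+^2,\qquad D(y)=\Delta(s,|r|)^2.$$
It equals $|s-t|/\sqrt2$ when $s+t\ge0$ and $(s^2+t^2)^{1/2}$ otherwise. Hence, it is Lipschitz continuous in $t\ge0$ with constant $1/\sqrt2$.

Put $t_1=\mathsf E|r|$ and $t_2=\min\{t_1,\mathsf E|r'|\}$, so that $t_2\ge|\bar r|$. Jensen's inequality gives $\Delta(\bar s,t_1)^2\le\mathsf ED(y)$ and
$$\mathsf ED(y')\le\theta^2\operatorname{Var}y+\bar s^2+\bar r^2-\tfrac12(\bar s+\mathsf E|r'|)_+^2\le\theta^2\operatorname{Var}y+\Delta(\bar s,t_2)^2.$$
Since $t_1\le(\bar r^2+\operatorname{Var}r)^{1/2}$, inequality (5.4) gives $t_1-t_2\le(1-\chi\theta)\sqrt{\operatorname{Var}y}$. The Lipschitz property of $\Delta$ now proves (5.5).

For an arbitrary test system, put $S=\kappa\sum_i\mathsf ED(y_i)$, so that $\Phi=T+S$. Sum (5.5) over $i$, and use Minkowski's inequality and the bound $\kappa\sum_i\operatorname{Var}y_i\le\varepsilon T$. For any $C>0$, we obtain
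$$\begin{aligned}\hat\Phi(\theta)&\le\kappa\theta^2T+\Big(\sqrt S+(1-\chi\theta)\sqrt{\varepsilon T/2}\Big)^2\\&\le\kappa\theta^2T+(1+C\varepsilon)\Big(S+\frac{(1-\chi\theta)^2}{2C}\,T\Big).\end{aligned}$$
Thus, $\rho(\kappa)\le1+C\varepsilon$ whenever
$$\kappa\theta^2+(1+C\varepsilon)\frac{(1-\chi\theta)^2}{2C}\le1+C\varepsilon.\tag{5.6}$$

Take $C=1/(2+\chi^2)=\pi/(2\pi+2)$ and $\theta=\chi C$. The left-hand side of (5.6) equals $\chi^2C^2+2C+C\varepsilon\le1+C\varepsilon$. This proves the upper bound.

For $\kappa<\pi/2$, inequality (5.6) also holds with $\theta=\chi$ and
$$C=\frac{(1-\chi^2)^2}{2(1-\kappa\chi^2)}=\frac{\pi-2}{2\pi}+O(\kappa-1).$$
This proves the last assertion. ∎

In particular, $\rho(\kappa)>1$ for every $\kappa>1$. Unless P = NP, the second directional derivative therefore has no polynomial-time approximation scheme, even for problems (3.2) whose Hessian lies in a fixed, arbitrarily small neighborhood of the identity. In this sense, the combinatorial structure observed in [3] cannot be removed.

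We have not found a closed form for $\rho(\kappa)$. The complexity exactly at the thresholds in Theorems 3 and 4 is also left open.
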